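# On-line Learning of a Rectangle with Unions and Majorities of k Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Maass proved that an axis-parallel box in $\{1,\ldots,n\}^d$ can be learned from $O(d^2\log n)$ counterexamples when every hypothesis is a box. With unrestricted hypotheses the complexity is $\Theta(d\log n)$. We answer the following question:

*How much of the extra factor $d$ can be saved if each hypothesis is built from $k$ boxes?*

For $n\ge d^2$ we determine the answer up to absolute constants. Majority votes of $k\le d$ boxes save a factor $\Theta(k)$, and no other Boolean combination of $k$ boxes saves more. Unions of $k\le 2^d$ boxes save a factor $\Theta(\lambda\log(1+k/\lambda))$, where $\lambda=\log(4d/\log 2k)$. For example, unions of $d$ boxes reduce the complexity to $\Theta(d^2\log n/\log^2 d)$. The case $k=1$ closes the gap between the bound of Chen and Maass and the lower bound of Auer, even for randomized learners.

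The learner for unions is guided by the joint entropy plus the marginal entropies of a distribution on the remaining targets. The matching adversary is guided by a tensor norm of the set of remaining targets.

## 1 Introduction

For $n,d\ge 2$ write $[n]=\{1,\ldots,n\}$, and let $BOX_n^d$ consist of all products of $d$ intervals of $[n]$, including the empty set. We call these sets *boxes*. We write $\log$ for the logarithm to base 2.

We work with equivalence queries [A], [L]. The learner must identify a target $C_T\in\mathcal C$ by proposing hypotheses $H$ from a class $\mathcal H$. Each wrong hypothesis is answered by a *positive counterexample* (PCE) from $C_T-H$ or a *negative counterexample* (NCE) from $H-C_T$. Let $LC^{\mathcal H}(\mathcal C)$ be the worst-case number of counterexamples received by the best deterministic learner, and let $LC(\mathcal C)=LC^{\mathcal C}(\mathcal C)$. We consider three hypothesis classes.

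- $OR_k$ consists of the unions of at most $k$ boxes.
- $MAJ_k$ consists of the majority votes of at most $k$ boxes. A point is accepted if it lies in more than half of them.
- $TREE_k$ consists of the sets decided by decision trees of depth at most $k$ whose nodes test membership in boxes.

Thus $OR_1=MAJ_1=BOX_n^d$, and $TREE_k$ contains every Boolean combination of $k$ boxes.

The main theorem of Chen and Maass [CM] is $LC(BOX_n^d)=O(d^2\log n)$. Auer [Au] proved a lower bound of order $d^2\log n/\log d$, and [CM] lists the gap as an open problem. With arbitrary hypotheses the complexity is $\Theta(d\log n)$. Maass and Warmuth [MW] attain this bound efficiently with the threshold hypotheses of Winnow [L].

The closest general result is due to Hanneke, Livni and Moran [HLM]. For every class they attain the unrestricted bound, up to a constant factor, with majority votes whose size is proportional to the dual VC dimension. For boxes this dimension is at least $d$, so their theorem does not describe what smaller votes achieve. There are also general bounds $O(K\log|\mathcal C|)$ [BCGS] and $O(LK\log K)$ [HLM], where $L$ is the Littlestone dimension and $K$ is the strong consistency dimension of $\mathcal C$ relative to $\mathcal H$. The accompanying general lower bound is only $\max(L,K-1)$.

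We determine the whole trade-off between the two extremes. For $1\le k\le 2^d$ put

$$\lambda:=\log\frac{4d}{\log 2k},\qquad s:=\lambda\log\Big(1+\frac k\lambda\Big).$$

**Main Theorem.** *For all $d\ge2$ and $n\ge d^2$, with absolute implied constants,*

$$LC^{OR_k}(BOX_n^d)=\Theta\Big(\frac{d^2\log n}{s}\Big)\qquad(1\le k\le 2^d),$$

$$LC^{MAJ_k}(BOX_n^d),\ LC^{TREE_k}(BOX_n^d)=\Theta\Big(\frac{d^2\log n}{k}\Big)\qquad(1\le k\le d).$$

*The upper bounds hold for all $n\ge2$.*

At the upper end of each range the complexity is $\Theta(d\log n)$, so larger $k$ brings no further gain. For unions the formula specializes as follows.

| Number of boxes | Order of $LC^{OR_k}(BOX_n^d)$ |
|---|---|
| $1\le k\le\log d$ | $d^2\log n/k$ |
| $\log^2d\le k\le2^{\sqrt d}$ | $d^2\log n/(\log d\cdot\log k)$ |
| $k=2^{\Theta(d)}$ | $d\log n$ |

The case $k=1$ shows that single boxes cannot improve the order of the bound in [CM] for $n\ge d^2$. Any unbounded number of boxes does improve it. Unions are as good as arbitrary Boolean combinations while $k=O(\log d)$. To reach $O(d\log n)$, however, a union needs $2^{\Omega(d)}$ boxes, whereas a majority needs $\Theta(d)$.

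We will use the estimates

$$\lambda\ge1,\qquad \tfrac12\log 2k\le s\le\min(2k,\ \lambda\log 2k),\qquad e^{-\lambda}\le s/d. \tag{1}$$

The first holds because $\log 2k\le2d$. The lower bound on $s$ follows from $(1+k/\lambda)^\lambda\ge1+k\ge\sqrt{2k}$. The upper bounds follow from $\log(1+u)\le2u$ and $1+k/\lambda\le2k$. Finally, $e^{-\lambda}\le2^{-\lambda}=(\log 2k)/4d\le s/d$.

Section 2 treats majorities by approximating the threshold hypothesis of Winnow with $k$ boxes. This saves only a factor of order $\log k$ for unions. The obstacle is the credit assignment problem emphasized in [CM]: an NCE does not say which side of a box is misplaced, and so it creates dependencies between the unknown sides. In section 3 the learner controls these dependencies by charging PCE's to marginal entropies and NCE's to the joint entropy. In section 4 the adversary controls them by choosing a distribution that is forced to behave almost like a product distribution. The Main Theorem follows from Theorems 2.1, 3.1 and 4.1, since $MAJ_k\subseteq TREE_k$. Section 5 treats randomized learners.

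## 2 An Algorithm whose Hypotheses are Majorities of k Boxes

Inequalities between vectors, including strict ones, are meant in every coordinate. An *orthant* is a set ${\downarrow}t=\{x\mid x\le t\}$ of grid points.

Put $m=2d$ and embed $[n]^d$ in $[n]^m$ by

$$x\mapsto(x_1,\ldots,x_d,\ n+1-x_1,\ldots,n+1-x_d).$$

The boxes are exactly the preimages of orthants. Taking preimages preserves unions and majorities, and the image of a counterexample is again a counterexample. In this section and the next it therefore suffices to learn an orthant ${\downarrow}t\subseteq[n]^m$ with hypotheses built from orthants.

For $y\in[0,\infty)^m$ write $|y|=\sum_iy_i$. A *cell* is a pair $(i,j)$ with $i\in[m]$ and $j$ a positive integer. It lies *under* $y$ if $j\le y_i$. The number of cells under $y$ is at most $|y|$ and greater than $|y|-m$.

**Definition of the algorithm $M_k$:**

Fix a colouring of the cells with $k$ colours as in Lemma 2.2 below. Keep a weight $w_i(v)$ for each $i\in[m]$ and $v\in[n]$, initially $m/n$. For $x\in[n]^m$ put

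$$y_i(x):=\sum_{v<x_i}w_i(v).$$

For each colour $c$, let $B_c$ be the set of $x$ such that no cell under $y(x)$ has colour $c$. This set is an orthant. The hypothesis is the majority vote of $B_1,\ldots,B_k$.

After a PCE $x$, set all weights $w_i(v)$ with $v<x_i$ to zero. After an NCE $x$, double these weights.

The update rule is Littlestone's Winnow [L], applied to boxes as in [MW]. The new ingredient is the hypothesis.

**Theorem 2.1** *For $1\le k\le d$, the algorithm $M_k$ receives at most $72d^2\log(16n)/k$ counterexamples.*

**Lemma 2.2** *For $k\le m$, the cells can be coloured with $k$ colours so that at least $k/2$ colours occur under every $y$ with $|y|\ge8m$.*

**Proof:** Colour the cells with $j\le7m$ independently and uniformly, and give all other cells colour 1. If $|y|\ge8m$, there is a nonnegative integer vector $y'\le y$ with $|y'|=7m$. There are at most $\binom{8m}{m}\le(8e)^m$ nonnegative integer vectors with this sum. For each of them, the probability that its $7m$ cells show fewer than $k/2$ colours is at most $2^k2^{-7m}$. Hence the colouring fails with probability at most $(16e/128)^m<2^{-m}$. ∎

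**Proof of Theorem 2.1:** A point $x$ is accepted exactly when fewer than $k/2$ colours occur under $y(x)$. Thus $|y(x)|\ge k/2$ for a PCE, and $|y(x)|<8m$ for an NCE by Lemma 2.2.

None of the $m$ weights $w_i(t_i)$ is ever set to zero, and each NCE doubles at least one of them. A weight is doubled only while it is below $8m$, so each $w_i(t_i)$ is doubled at most $\log(16n)$ times. There are therefore at most $m\log(16n)$ NCE's.

The total weight starts at $m^2$. It grows by less than $8m$ at an NCE and falls by at least $k/2$ at a PCE. So there are at most $(2m^2+16m^2\log(16n))/k$ PCE's. Since $k\le m$, the two counts sum to at most $18m^2\log(16n)/k$. ∎

**Remark 2.3** *Each $w_i$ is piecewise constant, and a counterexample adds at most one breakpoint to it. Storing only the pieces, as in [MW], makes $M_k$ run in time polynomial in $d$ and $\log n$. The colouring is chosen once, and with probability at least $1-2^{-m}$ it works for all targets and all counterexamples.*

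## 3 An Algorithm whose Hypotheses are Unions of k Boxes

**Theorem 3.1** *For $1\le k\le2^d$ one has $LC^{OR_k}(BOX_n^d)=O(d^2\log n/s)$.*

We first introduce the learner's measure of progress. For a distribution $\mu$ on $[n]^m$ with marginals $\mu_i$, put

$$\Phi(\mu):=\mathrm{Ent}(\mu)+\sum_{i=1}^m\mathrm{Ent}(\mu_i),$$

where $\mathrm{Ent}$ is entropy with natural logarithms. For nonempty $V\subseteq[n]^m$, let $\Phi(V)$ be the maximum of $\Phi(\mu)$ over distributions on $V$. Then $0\le\Phi(V)\le2m\ln n$.

Whenever a distribution $\mu$ of $t$ is given, we write

$$F_i(v):=\mu(t_i<v),\qquad F(x):=(F_i(x_i))_i.$$

**Lemma 3.2** *Let $\mu$ attain $\Phi(V)$, let $x\in[n]^m$, and let $\emptyset\ne V'\subseteq V$.*

*a) If every $t\in V'$ satisfies $t\ge x$, then $\Phi(V')\le\Phi(V)-|F(x)|$.*

*b) If no $t\in V'$ satisfies $t\ge x$, then $\Phi(V')\le\Phi(V)-\mu(t\ge x)$.*

**Proof:** The distribution $\mu$ is positive on all of $V$. Otherwise, mixing in a missing point with weight $\varepsilon$ would increase $\Phi(\mu)$ by at least $\varepsilon\ln(1/\varepsilon)-O(\varepsilon)$. By the Lagrange condition, the function

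$$-\ln\mu(t)-\sum_i\ln\mu_i(t_i)$$

is therefore constant on $V$. Averaging it under $\mu$ shows that the constant is $\Phi(V)$. Averaging it under a maximizer $\mu'$ for $V'$ gives

$$\Phi(V)=\Phi(V')+KL(\mu'\|\mu)+\sum_iKL(\mu_i'\|\mu_i),$$

where $KL\ge0$ denotes relative entropy.

If a distribution $\nu'$ is supported on $E$, then $KL(\nu'\|\nu)\ge-\ln\nu(E)\ge1-\nu(E)$. Apply this to each marginal for a), and to the joint distribution for b). ∎

By part a), the hypothesis only needs to cover the simplex on which $|F(x)|$ is small. By part b), each of its points should be positive with a reasonably large probability. The next lemma achieves both, whatever the dependencies between the coordinates.

**Lemma 3.3** *Let $r,a$ be positive integers with*

$$r(2^a-1)\le k,\qquad e^{13r}\log 2k\le m. \tag{2}$$

*Let $U=(U_1,\ldots,U_m)$ be any random vector each of whose coordinates is uniform on $[0,1)$. Then there is a set $Z\subseteq(0,\infty)^m$ of at most $k$ points such that*

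*a) every $y\in[0,\infty)^m$ with $|y|<ra/2m$ satisfies $y<z$ for some $z\in Z$;*

*b) $p(z):=\Pr(U\ge z)\ge e^{-4r}/2$ for every $z\in Z$.*

**Proof:** Give each cell an independent uniform label $(b,v)\in[r]\times\mathbf F_2^a$. For every $b\in[r]$ and nonzero $w\in\mathbf F_2^a$ we define one point $z=z^{b,w}$ of $Z$. Let $G_i$ be the least $j$ such that the cell $(i,j)$ has a label $(b,v)$ with $\langle v,w\rangle=1$, and put $z_i=G_i/2m$. For fixed $(b,w)$, the variables $G_1,\ldots,G_m$ are independent and geometric, with success probability $q=1/2r$.

*Property a).* Fewer than $ra$ cells lie under $2my$. Hence some $b$ occurs in at most $a-1$ of their labels. Choose $w\ne0$ orthogonal to the vectors $v$ in these labels. Then $G_i>2my_i$ for all $i$, so $y<z^{b,w}$.

For property b), we fix $(b,w)$ and show that it fails for $z=z^{b,w}$ with probability less than $1/k$. A union bound then completes the proof.

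*The mean of $p(z)$.* Put $J_i=\lfloor2mU_i\rfloor$, which is uniform on $\{0,\ldots,2m-1\}$. The event $A$ that all $J_i\ge1$ has probability at least $1/2$. Let $\psi(0)=0$, let $\psi(j)=-\ln(1-e^{-qj})$ for $j\ge1$, and put $X=\sum_i\psi(J_i)$. Then

$$\mathbf EX\le\frac12\sum_{j\ge1}\psi(j)\le\frac1{2q}\int_0^\infty-\ln(1-e^{-u})\,du=\frac{\pi^2r}{6}.$$

Independence of the $G_i$, followed by Jensen's inequality conditional on $A$, gives

$$\mathbf E\,p(z)=\mathbf E\prod_i\big(1-(1-q)^{J_i}\big)\ge\Pr(A)\,e^{-\mathbf E[X\mid A]}\ge\tfrac12e^{-\pi^2r/3}\ge e^{-4r}.$$

*The lower tail of $p(z)$.* Since $U_i$ is uniform, changing $G_i$ by one changes $p(z)$ by at most $1/2m$. Expose $G_1,\ldots,G_m$ in order. Given the earlier variables, the $i$-th martingale difference of $p(z)$ has the form $\Delta_i=f(G_i)-\mathbf Ef(G_i)$, where $f$ has Lipschitz constant $1/2m$.

Put $\tau=e^{-4r}/2$, $\theta=\tau m/(8r^2)$ and $\sigma=\theta/2m$. Note that $\sigma/q=\theta r/m\le1/2$. Let $G,G'$ be independent copies of $G_i$. By Jensen's inequality and symmetry,

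$$\begin{aligned}
\mathbf E\big[e^{-\theta\Delta_i}\mid G_1,\ldots,G_{i-1}\big]
&\le\mathbf E\cosh\big(\theta(f(G)-f(G'))\big)\le\mathbf E\cosh\big(\sigma(G-G')\big)\\
&=\frac{q^2}{q^2-2(1-q)(\cosh\sigma-1)}\le\frac1{1-2\sigma^2/q^2}\le e^{4\sigma^2/q^2}.
\end{aligned}$$

Multiplying over $i$ and using $\mathbf Ep(z)\ge2\tau$, we obtain

$$\Pr\big(p(z)<\tau\big)\le\exp\Big(-\theta\tau+\frac{4\theta^2r^2}{m}\Big)=\exp\Big(-\frac{me^{-8r}}{64r^2}\Big)\le\exp(-me^{-13r})<\frac1k.$$

The last two steps use $64r^2\le e^{5r}$ and (2). ∎

**Definition of the algorithm $E_{r,a}$, for $r,a$ satisfying (2):**

Let $V$ be the set of $t$ for which ${\downarrow}t$ is consistent with all counterexamples so far, and let $\mu$ attain $\Phi(V)$. Define $U$ by drawing $t$ from $\mu$ and then each $U_i$ uniformly from $[F_i(t_i),F_i(t_i+1))$. Each $U_i$ is uniform on $[0,1)$, so Lemma 3.3 supplies a set $Z$. The next hypothesis is

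$$H:=\bigcup_{z\in Z}\{x\in[n]^m\mid F(x)<z\}.$$

Each $F_i$ is nondecreasing and $F_i(1)=0$, so $H$ is a union of at most $k$ orthants.

**Lemma 3.4** *The algorithm $E_{r,a}$ receives at most $16d^2\ln n/(ra)$ counterexamples.*

**Proof:** A PCE $x$ satisfies $|F(x)|\ge ra/2m$ by Lemma 3.3 a).

An NCE $x$ satisfies $F(x)<z$ for some $z\in Z$. In the construction of $U$, the inequality $t_i<x_i$ implies $U_i<F_i(x_i)$. Hence $U\ge z$ implies $t\ge x$, and $\mu(t\ge x)\ge e^{-4r}/2$. By (2) we have $a\le\log 2k\le me^{-13r}$, so this probability is also at least $ra/2m$.

By Lemma 3.2, every counterexample lowers $\Phi(V)$ by at least $ra/2m$. As $0\le\Phi(V)\le2m\ln n$, there are at most $4m^2\ln n/(ra)$ of them. ∎

**Proof of Theorem 3.1:**

Case 1: $\lambda\ge20$. Put $r=\min(k,\lfloor\lambda/20\rfloor)$ and $a=\lfloor\log(1+k/r)\rfloor\ge1$. Then $r(2^a-1)\le k$, and

$$e^{13r}\le2^{19r}\le2^{\lambda-1}=m/\log 2k,$$

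so (2) holds. If $r=k$, then $ra=k\ge s/2$ by (1). Otherwise $\lambda/40\le r\le\lambda$ and $a\ge\frac12\log(1+k/\lambda)$, so $ra\ge s/80$. In both cases Lemma 3.4 gives the claim.

Case 2: $\lambda<20$. Put $j=\min(d,\lfloor\log 2k\rfloor)$. By (1), $j\ge\frac12\log 2k\ge s/40$. A majority vote of $j$ boxes is a union of at most $2^{j-1}\le k$ intersections of these boxes, and each intersection is a box. Hence $M_j$ uses hypotheses from $OR_k$, and Theorem 2.1 gives the claim. ∎

**Remark 3.5** *The use of linear forms over $\mathbf F_2$ is borrowed from the standard integrality gap example for set cover (see [V]). The estimate of the mean in Lemma 3.3 is akin to an estimate for unions of random sets in [HMST].*

## 4 An Adversary that Matches Both Algorithms

**Theorem 4.1** *For $n\ge d$, with absolute implied constants,*

$$LC^{OR_k}(BOX_n^d)=\Omega\Big(\frac{d^2\log(n/d)}{s}\Big)\qquad(1\le k\le2^d),$$

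$$LC^{TREE_k}(BOX_n^d)=\Omega\Big(\frac{d^2\log(n/d)}{k}\Big)\qquad(k\ge1).$$

The adversary uses only targets ${\downarrow}t$ with $t\in[n]^d$. The learner may use arbitrary boxes. For $V\subseteq[n]^d$ define

$$\|V\|:=\max\sum_{t\in V}\prod_{i=1}^df_i(t_i),$$

where the maximum is over functions $f_i:[n]\to[0,\infty)$ with $\sum_vf_i(v)^2=1$. This is the spectral norm of the indicator tensor of $V$, and it is monotone in $V$. By Cauchy–Schwarz, $\|[n]^d\|=n^{d/2}$, and $\|V\|\le n^{(d-j)/2}$ if $j$ coordinates are constant on $V$.

For nonempty $V$, fix maximizing functions $f_i$. We call

$$\mu(t):=\frac{1}{\|V\|}\prod_if_i(t_i)\qquad(t\in V)$$

the *extremal distribution* of $V$.

**Lemma 4.2** *The extremal distribution $\mu$ of $V$ has the following properties.*

*a) $\|V'\|\ge\mu(V')\,\|V\|$ for every $V'\subseteq V$.*

*b) $\|\{t\in V\mid t_i=v\}\|\ge\mu_i(v)^{1/2}\,\|V\|$ for all $i$ and $v$.*

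*c) $\mu(t\ge z)\le e^{-|F(z)|/2}$ for every $z\in[n]^d$.*

**Proof:** For a), use the same functions $f_i$ for $V'$.

With the other functions fixed, the sum defining $\|V\|$ is an inner product $\langle f_i,h_i\rangle$ with $h_i\ge0$. Maximality forces $h_i=\|V\|f_i$. Therefore

$$\mu_i(v)=f_i(v)h_i(v)/\|V\|=f_i(v)^2.$$

Let $E=\prod_iE_i$ be a product set with $\mu(E)>0$. Restrict each $f_i$ to $E_i$ and divide it by its new Euclidean norm $\mu_i(E_i)^{1/2}$. This shows that

$$\|V\|\ge\|V\cap E\|\ge\frac{\mu(E)\,\|V\|}{\prod_i\mu_i(E_i)^{1/2}}.$$

The choice $E=\{t\mid t_i=v\}$ gives b). The choice $E=\{t\mid t\ge z\}$ gives $\mu(E)\le\prod_i(1-F_i(z_i))^{1/2}$, which implies c). Both claims are trivial when $\mu(E)=0$. ∎

Part c) is an inequality of Brascamp–Lieb type; see [CC] for the general relation between such inequalities and marginal entropies. Apart from the factor $1/2$ in the exponent, it is the bound that independence would give.

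Now let $\mu$ be an extremal distribution. Suppose that $I$ is a set of more than $d/2$ coordinates such that $\mu_i(v)\le1/d$ for all $i\in I$ and all $v$. For $i\in I$, let $x_i$ be the least value with $F_i(x_i)\ge1/d$. It exists in $[n]$ because $F_i(n)\ge1-1/d$. For $i\notin I$, put $x_i=1$. Then, using Lemma 4.2 c) for the second claim,

$$F_i(x_i)\le2/d\ \text{ for all } i,\qquad \mu(t\ge x)\le e^{-1/4}<4/5. \tag{3}$$

So the adversary can commit to $x$ being negative at the cost of a constant factor in measure. The next lemma shows that every hypothesis can then be refuted cheaply. Put $g=13s$ if the hypothesis class is $OR_k$, and $g=2k$ if it is $TREE_k$.

**Lemma 4.3** *(Main Lemma) Let $\mu,I,x$ be as above. Suppose that $W\subseteq[n]^d$ contains no $t\ge x$ and that $\mu(W)>g/d$. For every hypothesis $H$ there are a set $W'\subseteq W$ with $\mu(W-W')\le g/d$ and a point that is a counterexample to $H$ for all targets ${\downarrow}t$ with $t\in W'$.*

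**Proof:** First let $H\in OR_k$. Consider the upper corners $z$ of its nonempty boxes. They all belong to $H$.

Case 1: some corner satisfies $z\ge x$. Then $z$ is an NCE for every $t\in W$.

Case 2: some corner satisfies $|F(z)|\ge2\lambda$. Remove all $t\ge z$ from $W$ and give $z$ as an NCE. By Lemma 4.2 c) and (1), the loss is at most $e^{-\lambda}\le s/d$.

Case 3: neither case applies. We assign a coordinate $i(z)$ to each corner and set

$$W':=\{t\in W\mid t_{i(z)}>z_{i(z)}\text{ for all corners } z\}.$$

If $W'\ne\emptyset$, its coordinatewise minimum lies outside every box of $H$ and is a PCE for every $t\in W'$. It remains to choose the $i(z)$ so that the loss is at most $g/d$.

Call a corner $z$ *low* at $i\in I$ if $F_i(z_i)<8\lambda/d$. In that case

$$\mu(t_i\le z_i)\le(8\lambda+1)/d\le9\lambda/d.$$

Since $|F(z)|<2\lambda$, each corner fails to be low at fewer than $d/4<|I|/2$ coordinates of $I$. By averaging, at least half of the unassigned corners are low at one common coordinate $i$. Assign $i$ to all of them. The corresponding events $t_i\le z_i$ are nested, so together they cost at most $9\lambda/d$.

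Carry out this step $\lfloor\log(1+k/\lambda)\rfloor$ times, at a total cost of at most $9s/d$. The number of corners still unassigned is at most

$$\frac{2k}{1+k/\lambda}\le2\lambda\ln(1+k/\lambda)\le2s.$$

Since Case 1 does not apply, each of them has a coordinate with $z_i<x_i$. Assigning this coordinate costs at most $2/d$ by (3). The total loss is at most $13s/d$, as required.

Now let $H\in TREE_k$. The set $\prod_i\{1,x_i\}$ is a Boolean cube with one variable for each $i\in I$. Every box meets it in a subcube or not at all. Walk down the tree for $H$ while maintaining a subcube $Q$, initially the whole cube. If the current test is constant on $Q$, follow its outcome. Otherwise fix one more variable so that the test fails on the whole new subcube, and follow that outcome.

At the leaf, a set $J$ of at most $k$ variables has been fixed, and $H$ is constant on $Q$. Put

$$W':=\{t\in W\mid t_i\ge x_i\text{ for all } i\in J\}.$$

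The loss is at most $2k/d$ by (3). If $Q\cap H=\emptyset$, the least point of $Q$ is a PCE for every $t\in W'$. If $Q\subseteq H$, the greatest point of $Q$ is an NCE, because every $t\in W'$ has $t_i<x_i$ for some $i\in I-J$. ∎

**Proof of Theorem 4.1:** Against arbitrary hypotheses an adversary can force $d\lfloor\log n\rfloor$ counterexamples. Indeed, the label of the point with $v$ in coordinate $i$ and 1 elsewhere says whether $t_i\ge v$. The adversary can thus bisect the range of each coordinate in turn, always contradicting the hypothesis. This proves the theorem if $d<10g$.

Assume $d\ge10g$, and put $R=\lfloor d/(10g)\rfloor\ge d/(20g)$. The adversary keeps a nonempty set $V$ of targets consistent with its answers, and a set of *frozen* coordinates that are constant on $V$. Initially $V=[n]^d$ and no coordinate is frozen. While fewer than $d/2$ coordinates are frozen, it takes the extremal distribution $\mu$ of $V$ and makes one of two moves.

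*Freezing.* If some unfrozen coordinate $i$ has a value $v$ with $\mu_i(v)>1/d$, it restricts $V$ to $t_i=v$ and freezes $i$. By Lemma 4.2 b), $\|V\|$ shrinks by a factor of at most $\sqrt d$.

*A round.* Otherwise it lets $I$ be the set of unfrozen coordinates, forms $x$, and removes all $t\ge x$ from $V$. By (3), measure more than $1/5$ remains. Keeping $\mu$ and $x$ fixed, it answers the next $R$ hypotheses by Lemma 4.3. The remaining measure always exceeds $1/5-Rg/d\ge1/10\ge g/d$, so the lemma applies each time. By Lemma 4.2 a), $\|V\|$ shrinks by a factor of at most 10 during the round.

If this process never stops, the learner receives infinitely many counterexamples. Otherwise it stops after $N$ rounds with $j=\lceil d/2\rceil$ frozen coordinates. Then

$$n^{(d-j)/2}\ge\|V\|\ge n^{d/2}\,d^{-j/2}\,10^{-N}.$$

Hence $10^N\ge(n/d)^{d/4}$, and $N\ge d\log(n/d)/14$. For any target in the final set $V$, the learner has received

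$$NR\ge\frac{d^2\log(n/d)}{280\,g}$$

valid counterexamples. ∎

**Remark 4.4** *Theorem 4.1 extends the Main Theorem to $n\ge d^{1+\varepsilon}$ for each fixed $\varepsilon>0$, with constants depending on $\varepsilon$.*

## 5 A Lower Bound for Randomized Learners

We now let the learner toss coins. The target is fixed in advance, and the environment sees each hypothesis before choosing a counterexample. This differs from the model of [ChM], where the example is chosen without seeing the sampled hypothesis. It also differs from the model of [BLMMN], where the choice of counterexamples is restricted.

**Theorem 5.1** *Let $n\ge d$, $D=\lfloor d/2\rfloor$ and $\ell=\lfloor\log(n/D)\rfloor$. Consider a randomized learner for $BOX_n^d$ whose hypotheses are monotone Boolean combinations of at most $k$ boxes. For some target and some environment, it receives at least $D^2\ell/(8k)-1$ counterexamples in expectation.*

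Thus for $n\ge d^2$ randomization does not change the order of the complexity for single boxes, for majorities, or for unions of $O(\log d)$ boxes.

**Proof:** Group the coordinates into $D$ pairs, and let the target have the value 1 in a leftover coordinate. Put $N=2^\ell$. Choose independently a uniform permutation $\pi$ of the pairs and uniform numbers $u_{p,b}\in\{0,\ldots,N-1\}$ for $p,b\in[D]$. The target is ${\downarrow}t$, where on the pair $\pi(p)$ the vector $t$ equals

$$\big((p-1)N+1+u,\ \ pN-u\big),\qquad u=u_{p,\pi(p)}.$$

The environment works in phases $p=1,\ldots,D$. At the start of phase $p$, all pairs other than $\pi(1),\ldots,\pi(p-1)$ are *open*. During the phase it discloses bits of the numbers $u_{p,b}$ for open pairs $b$, most significant bit first. With the last bit of $u_{p,b}$ it also discloses whether $b=\pi(p)$. If so, the phase ends. If not, $b$ is closed for the rest of the phase.

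At each moment define a point $x$ as follows. For an open pair $b$, let $c$ be the least number whose $\ell$-bit expansion begins with the disclosed bits of $u_{p,b}$ followed by a 1. On this pair let $x$ equal

$$\big((p-1)N+1+c,\ \ pN+1-c\big).$$

All other coordinates of $x$ are 1.

On the pair $\pi(p)$, the inequality $t_i\ge x_i$ holds in the first coordinate exactly when the next bit is 1, and in the second exactly when it is 0. On every other open pair, $t_i>pN\ge x_i$ in both coordinates. This has two consequences.

(i) The point $x$ is negative.

(ii) If $i$ belongs to an open pair, then disclosing the next bit of that pair proves $t_i\ge x_i$ with probability at least $1/2$.

Let $y\le t$ be the vector of the best lower bounds on $t$ that the disclosed data imply. Call a box *beaten* if it is empty or its upper corner $z$ has $z_i<y_i$ for some $i$.

Suppose the learner proposes $H$. As long as one of its boxes is unbeaten and has $z_i<x_i$ for some $i$, the environment discloses the next bit of the pair containing $i$, which is necessarily open. It then updates $x$, $y$ and, if necessary, the phase.

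If this loop stops before phase $D$ ends, every unbeaten box has an upper corner $z\ge x$. Write $H$ as a union of nonempty intersections of its boxes. If one of these intersections involves only unbeaten boxes, its upper corner is at least $x$ and is an NCE by (i). Otherwise $y$ is a PCE.

All choices and answers up to the end of phase $D$ are determined by the hypotheses and the disclosed data. Hence, given the past, each new bit is fair and $\pi(p)$ is uniform among the open pairs. By (ii), each hypothesis causes at most $2k$ bits to be disclosed in conditional expectation. On the other hand, the number of pairs whose $\ell$ bits are all disclosed in phase $p$ is uniform on $\{1,\ldots,D-p+1\}$.

Let $T$ be the index of the hypothesis during which phase $D$ ends; from then on the environment gives arbitrary valid answers. We may assume that $\mathbf ET<\infty$. Counting the disclosed bits in both ways gives

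$$2k\,\mathbf ET\ge\sum_{p=1}^D\frac{\ell(D-p+2)}2\ge\frac{\ell D^2}4.$$

Each of the first $T-1$ hypotheses received a counterexample. By averaging, some fixed choice of $\pi$ and the $u_{p,b}$ gives the claimed expectation. ∎

## 6 Open Problems

The algorithm of section 3 is optimal in the number of counterexamples, but we have no polynomial bound on its running time. Can its bound be attained in time polynomial in $d$, $k$ and $\log n$?

For unions of $k\gg\log d$ boxes, our matching lower bound applies only to deterministic learners. We do not know whether randomization helps in this range. We also leave open the exact dependence on $k$ when $n\le d^{1+o(1)}$.
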